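# How many units does it take to calibrate partially Bayes p-values? A phase transition for Pólya trees

Claude

*Autonomous unpublished manuscript*

Draft manuscript, January 2027

## Abstract

Partially Bayes p-values (Ignatiadis and Ma, 2025) test many location parameters while learning a shared noise distribution from within-unit residuals. We ask how many units this takes. We consider $n$ units with $K$ replicates each, a common scale, and a regular symmetric noise density with exponential tails. The prior is a symmetrized Pólya tree whose Beta parameters at level $j$ are proportional to $j^2$ and whose base density has tails at least as heavy as the noise.

For trees with depth between $\log_2(nK)$ and a constant multiple of it, we locate a phase transition at $K=(\log n)^3$, up to powers of $\log\log n$. Above it, the p-values concentrate at $0$ and $1$. Below it, if $K\ge4$ and the noise has a decreasing characteristic function, they asymptotically agree with Fisher's conditional p-values for known noise, on average over the number of units in $[n,2n)$. In this sense a deep tree needs $\exp(K^{1/3+o(1)})$ units.

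Under the same two conditions, a tree with about $\sqrt n$ leaves is calibrated as $n\to\infty$, without averaging, once $n$ exceeds a fixed power of $K$. Both positive results rest on an inequality, valid for any prior on symmetric densities, that turns accurate prediction of residuals into accurate conditional inference.

## 1 Introduction

We consider $n$ parallel testing problems. For the $i$-th unit we observe
$$Z_{ik}=\theta_i+\varepsilon_{ik},\qquad k=1,\dots,K,\qquad \varepsilon_{ik}\overset{\text{iid}}{\sim}w, \tag{1}$$
and test $H_i:\theta_i=0$. The locations are fixed and arbitrary, and the symmetric density $w$ is unknown. Write $N=nK$. The test statistic is the average $T_i=\bar Z_i$. The nuisance parameter statistic is the configuration $U_i=(Z_{ik}-\bar Z_i)_{k\le K}$, which is ancillary for $\theta_i$.

If $w$ were known, we could follow Fisher (1934) and refer $T_i$ to its null distribution given $U_i$. Ignatiadis and Ma (2025) instead model the noise density as a draw $W$ from a prior $\Pi$ and condition on all configurations. With $T_i'$ denoting a null copy of $T_i$, the oracle and partially Bayes p-values are
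$$P_i^{\rm or}=\mathbb P_w(|T_i'|\ge t\mid U_i)\big|_{t=|T_i|},\qquad P_i^{\rm PB}=\Pi(|T_i'|\ge t\mid U_1,\dots,U_n)\big|_{t=|T_i|}. \tag{2}$$

The prior is a symmetrized Pólya tree of depth $J$ with symmetric base density $g$. Cut $[0,\infty)$ into $2^j$ intervals of equal $g$-mass, and call the union of such an interval with its mirror image a *cell of level $j$*. For $1\le j\le J$, each cell of level $j-1$ passes an independent $\mathrm{Beta}(a_j,a_j)$ fraction of its mass to its first child and the rest to its second. Within cells of level $J$ (the leaves), $W$ is proportional to $g$. We take
$$a_j=a_1j^\gamma,\qquad a_1>0,\quad\gamma>1. \tag{3}$$
The customary choice is $\gamma=2$.

### 1.1 Motivation: Between the two asymptotic regimes

Ignatiadis and Ma give two reasons to trust partially Bayes p-values. When $K$ grows, each unit reveals its own nuisance parameter. When $n$ grows, the units jointly reveal the distribution of the nuisance parameters. Their theorems make this precise under compactness, equicontinuity and posterior consistency conditions, which they do not verify for Pólya trees.

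This leaves open whether the Pólya tree method really carries out Fisher's conditioning. One might expect it to be safest when both $n$ and $K$ are large. We show that this is false. More replicates make the conditional distribution more sensitive to fine features of $W$, and a deep tree needs a very large number of units to compensate.

### 1.2 Summary of contributions

Our main contribution is the phase diagram below. All rows require the regularity conditions of Assumption 1. The two positive rows also require $K\ge4$ and Assumption 2.

| Depth | Replicates | Behavior of $P_i^{\rm PB}$ |
|---|---|---|
| $N\le2^J\le N^{C_0}$ | $K\ll(\log n)^{\gamma+1}/\log\log n$ | matches the oracle, on average over the number of units in $[n,2n)$ (Theorem 5) |
| $N\le2^J\le N^{C_0}$ | $K\gg(\log N)^{\gamma+1}(\log\log N)^3$ | concentrates on $\{0,1\}$ (Theorem 6) |
| $2^J\asymp\sqrt n$ | $K\le n^{c_*}$ | matches the oracle (Theorem 7) |

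Theorem 4 is the general inequality behind the positive rows. Section 2 discusses earlier work, Section 3 states the results, and the Supplement contains the proofs.

## 2 Related work

Conditional predictive p-values are due to Bayarri and Berger (2000), and Robins, van der Vaart and Ventura (2000) established their calibration in parametric models. For normal noise with unknown variances, Ignatiadis and Sen (2025) and Nandy, Ling and Ignatiadis (2026) analyze empirical Bayes versions. Ignatiadis and Roquain (2026) obtain finite-sample false discovery rate control through group invariance. Our model is that of Ignatiadis and Ma (2025, Section 5), without their unit-specific scales and their special treatment of the outermost splits.

Pólya tree error models go back to Lavine (1992) and Walker and Mallick (1999). Truncation near the base-two logarithm of the sample size is a common rule (Hanson and Johnson, 2002). For a single location parameter, Diaconis and Freedman (1986) showed that symmetrized Dirichlet priors can be inconsistent, and Ghosal, Ghosh and Ramamoorthi (1999) recovered consistency with Pólya trees. Chae, Kim and Kleijn (2019) prove Bernstein–von Mises theorems for smoother priors. Castillo (2017) and Shenoy and Weinstein (2026) study Pólya trees for density estimation and deconvolution. These results do not address calibration when the number of unknown locations grows.

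We borrow several ideas.

- Recovering a symmetric noise law from differences of replicates is standard (Delaigle, Hall and Meister, 2008).
- The chain rule bound on prediction error is Barron's (1987), and our posterior bounds follow Schwartz (1965) and Walker (2004).
- Theorem 4 doubles a variable by Cauchy–Schwarz, as in additive combinatorics (Gowers, 2001).
- Our second moment calculation is of the kind used for multiplicative cascades (Kahane and Peyrière, 1976).
- Theorem 6 is a freezing phenomenon like that of Derrida (1981). Its leave-one-out identity is an analog of integration by parts for spin glasses (Talagrand, 2011) and of the relation between training and cross-validation losses (Watanabe, 2010).

## 3 Calibration: Units, replicates and depth

All results treat $w$ and $\theta_1,\dots,\theta_n$ as nonrandom. We use the same letter for a density and its distribution.

**Assumption 1 (Noise and base densities).** The densities $w$ and $g$ are symmetric and positive, with locally Lipschitz logarithms. For some $C,c>0$ and almost every $x$,
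$$|(\log w)'(x)|+|(\log g)'(x)|\le C(1+|x|)^C,\qquad w(x)\le C\min\{e^{-c|x|},g(x)\},\qquad g(x)\le\frac{C}{1+x^2}.$$

**Assumption 2 (Characteristic function).** The characteristic function $\hat w$ is nonincreasing on $[0,\infty)$.

Assumption 2 holds for all normal scale mixtures. With a Student base density, both assumptions hold for normal, logistic and Laplace noise, and for Subbotin noise with shape in $[1,2]$.

### 3.1 Representations of partially Bayes p-values

Let $F_i$ and $F_i^{\rm or}$ be the two conditional distribution functions of $T_i'$ in (2). We measure their distance by
$$\Delta(n,K,J)=\mathbb E\sup_t|F_i(t)-F_i^{\rm or}(t)|,$$
which depends on neither $i$ nor the locations. Let $p_\Pi(z)=\int\prod_{i,k}W(z_{ik})\,\Pi(dW)$, and let $\pi$ be the distribution on $\mathbb R^n$ with density proportional to $\mu\mapsto p_\Pi((Z_{ik}-\mu_i)_{i,k})$.

**Proposition 3.**

(a) $F_i$ is the distribution function of the average given that the configuration equals $U_i$, under the law $\mathbb E_\Pi[W^{\otimes K}\mid U_l,\ l\ne i]$.

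(b) $F_i$ is the distribution function of $T_i-\mu_i$ under $\pi$. In particular, $P_i^{\rm PB}=\pi\{\mu_i(\mu_i-2T_i)\ge0\}$.

(c) We have $\mathbb E|P_i^{\rm PB}-P_i^{\rm or}|\le2\Delta$. If $\theta_i=0$, then $\sup_\alpha|\mathbb P(P_i^{\rm PB}\le\alpha)-\alpha|\le2\Delta$.

*Proof.* Part (a) follows by conditioning in two stages; compare Ignatiadis and Ma (2025, Theorem 5). For (b), the null averages have conditional density proportional to $t\mapsto p_\Pi((U_{ik}+t_i)_{i,k})$, and we substitute $t_i=T_i-\mu_i$, as in Pitman (1939). For (c), the p-values differ by at most $2\sup_t|F_i-F_i^{\rm or}|$. This bound is a function of the configurations, given which a null $P_i^{\rm or}$ is uniform. ∎

### 3.2 From predicting configurations to conditional inference

The posterior is trained only on configurations, but the p-value needs the law of the average given the configuration. The next theorem connects the two. Write $T$ and $U$ for the average and configuration of a point in $\mathbb R^K$.

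**Theorem 4 (Transfer inequality).** Suppose that Assumptions 1 and 2 hold and $K\ge4$. Let $W$ be any random symmetric density, and put $Q=\mathbb E[W^{\otimes K}]$ and $P=w^{\otimes K}$. Suppose that the laws of $U$ under $Q$ and $P$ are within $L_1$ distance $\delta\in(0,1)$. Then for every $B\ge1$,
$$\mathbb E_P\sup_t\big|Q(T\le t\mid U)-P(T\le t\mid U)\big|\le C\Big\{\mathbb E\int_{-B}^B\big(W-\delta^{-19/20}\big)_++e^{-cB}+K\delta^{1/200}\Big\},$$
where $C,c>0$ depend only on $w$.

The theorem requires no smoothness of $W$, nor that $W^{\otimes K}$ be close to $P$ in total variation. It only asks that $W$ put little mass in very tall spikes. We have not optimized the exponents.

### 3.3 Deep trees: A phase transition

Fix $C_0>1$ and suppose that
$$N\le2^J\le N^{C_0}. \tag{4}$$

The threshold can be guessed as follows. The tree responds to the data down to cells holding about $a=(\log N)^\gamma$ observations. On this scale the fitted log-density has noise of variance about $1/a$. The log-likelihood for one location therefore has noise of variance $K/a$, with a number of nearly independent values that is polynomial in $N$. An average of that many log-normal weights obeys a law of large numbers when $K/a\ll\log N$. It is dominated by one term when $K/a\gg\log N$.

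This heuristic ignores that all locations adapt to the fitted noise and reinforce it. The next two theorems show that it nevertheless gives the right threshold.

**Theorem 5 (Calibration below the threshold).** Suppose that Assumptions 1 and 2 and (4) hold, that $n\to\infty$, and that
$$4\le K=o\big((\log n)^{\gamma+1}/\log\log n\big).$$
Then
$$\frac1n\sum_{m=n}^{2n-1}\Delta(m,K,J)\to0.$$

Thus, for all but a vanishing fraction of unit counts $m\in[n,2n)$, the p-values are asymptotically calibrated and agree with the oracle under both nulls and alternatives. The number of replicates may stay fixed.

**Theorem 6 (Degeneracy above the threshold).** Suppose that Assumption 1 and (4) hold, that $N\to\infty$, and that
$$\frac{K}{(\log N)^{\gamma+1}(\log\log N)^3}\to\infty.$$
Let $\hat\mu_i$ be the median of $\mu_i$ under $\pi$. Then, uniformly in $i$ and in the locations,
$$\mathbb E\,\pi\Big\{|\mu_i-\hat\mu_i|>\frac{(\log N)^\gamma}{nK}\Big\}\to0\qquad\text{and}\qquad\mathbb E\big[P_i^{\rm PB}(1-P_i^{\rm PB})\big]\to0.$$
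Equal-tailed intervals for $\theta_i$ at any fixed level, computed from $\pi$, have coverage tending to zero.

In particular, the Kolmogorov distance of a null p-value from the uniform distribution is at least $1/2-o(1)$. This happens even if $w=g$. For $\gamma=2$ it happens whenever $K\to\infty$ and $n\le\exp(K^{1/3-\epsilon})$ for a fixed $\epsilon>0$.

### 3.4 Shallow trees: Polynomially many units suffice

The exponential cost disappears if the tree has far fewer leaves than there are units.

**Theorem 7 (Calibration with a shallow tree).** Suppose that Assumptions 1 and 2 hold. There is $c_*>0$ such that, if $n\to\infty$, $2^J\asymp\sqrt n$ and $4\le K\le n^{c_*}$, then $\Delta(n,K,J)\to0$.

## 4 Conclusion

In model (1), a Pólya tree can carry out Fisher's conditioning, at a cost that depends on its depth. The results suggest choosing the depth from the number of units, since tying it to the total sample size raises the requirement from polynomially many units to $\exp(K^{1/(\gamma+1)+o(1)})$. The results are asymptotic and do not indicate a problem with the gene expression analysis of Ignatiadis and Ma, which uses $256$ leaves, $16{,}125$ units and $12$ replicates.

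We have not removed the average in Theorem 5 or closed the $\log\log$ gap. Infinite trees and unknown unit-specific scales are also not covered.

# Supplement

## A Proofs

Constants $C,c>0$ may change from line to line. They depend only on $w,g,a_1,\gamma$, the constants in the depth conditions, and quantities declared fixed within a proof. In Theorems 5–7 we have $J\le C\log N$, and we take $N$ large.

### A.1 Auxiliary lemmata

Let $I_j(y)$ be the level-$j$ cell containing $y$. By conjugacy, given residuals with cell counts $N_I$, the predictive log-density of one more residual is
$$\ell(y)=\log g(y)+\sum_{j=1}^J\log\frac{2a_j+2N_{I_j(y)}}{2a_j+N_{I_{j-1}(y)}}=\log g(y)+\sum_{j=0}^Ju_j(N_{I_j(y)}). \tag{S1}$$
Here $u_j(k)=\log(1+k/a_j)-\log(1+k/(2a_{j+1}))$, with the convention $a_0=a_{J+1}=\infty$.

Each fraction in (S1) is at most $2$ and at least $(2a_1+N_{I_j})/(2a_1+N_{I_{j-1}})$. By telescoping, with at most $2N$ residuals,
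$$\text{every product of consecutive fractions in (S1) lies in }[c/N,\,2^J]. \tag{S2}$$

Let $w_j$ equal $2^jw(I)g$ on each level-$j$ cell $I$, and let $p_I$ be the fraction of $w(I)$ in the first child of $I$. Note that $w(I)\le C2^{-j}$. Except in Section A.2, $\Lambda=C\log N$ is chosen so that $w(|x|>\Lambda)\le(N2^J)^{-10}$.

**Lemma S1.** Let $j\le J$.

(a) The sum of $|2p_I-1|$ over level-$j$ cells $I\subset[-\Lambda,\Lambda]$ is at most $(\log N)^C$. For $q\in[1,2]$, we have $\int w\,(\log(w/w_j))_+^q\le(\log N)^C2^{-j}$.

(b) Let $\beta\sim\mathrm{Beta}(a_j,a_j)$ with $j\ge1$, and let $p\in[0,1]$. With probability at least $\exp\{-(\log N)^C\}$, both $\beta\ge(1-4N^{-2})p$ and $1-\beta\ge(1-4N^{-2})(1-p)$.

*Proof.* (a) The oscillations of $\log(w/g)$ over these cells sum to at most $(\log N)^C$. The oscillation over $I$ bounds both $|2p_I-1|$ and $|\log(w/w_j)|$ on $I$. On any other cell, $\log(w/w_j)\le\log(C/w(I))$. At most one such cell straddles $\Lambda$, and the rest have $w(I)\le(N2^J)^{-10}$.

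(b) Both inequalities hold when $\beta$ is within $N^{-2}$ of $(1-4N^{-2})p+2N^{-2}$. This interval lies in $[N^{-2},1-N^{-2}]$, where the Beta density is at least $\exp\{-(\log N)^C\}$. ∎

Let $f_W$ be the law of one configuration under $W$, and define
$$R_m=\mathrm{KL}\Big(f_w^{\otimes m}\,\Big\|\int f_W^{\otimes m}\,\Pi(dW)\Big).$$

**Lemma S2.** Suppose that an event concerning $(W,U_1,\dots,U_m)$ has probability at most $e^{-t}$ under the Bayesian model. If the configurations are drawn from $f_w$ and $W$ from their posterior, then its probability is at most $(R_m+1)/t$.

*Proof.* The divergence between these two joint laws is $R_m$. Apply the data processing inequality to the indicator of the event. ∎

### A.2 Proof of Theorem 4

We may assume that $\delta$ is small. Put $L=\delta^{-19/20}\ge\sup w$, and choose $\Lambda=C\log(1/\delta)$ with $w(|x|>\Lambda-1)\le\delta$.

Let $\mathcal S$ be convolution with a rescaling of the density proportional to $(\sin x/x)^4$, chosen so that its characteristic function has support $[-\delta^{-1/2},\delta^{-1/2}]$. Since $w'$ is integrable, $\|\mathcal Sw-w\|_1\le C\sqrt\delta$ and $|\hat w(\omega)|\le C/|\omega|$.

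**Step 1: Low frequencies.** Under $W^{\otimes K}$, the functions $\cos\omega(z_1-z_2)$ and $\cos\omega(z_1-z_2)\cos\omega(z_3-z_4)$ have means $\hat W(\omega)^2$ and $\hat W(\omega)^4$. Both depend only on $U$. Hence, at every frequency,
$$|\mathbb E\hat W^2-\hat w^2|\le\delta,\qquad\mathbb E(\hat W^2-\hat w^2)^2\le3\delta. \tag{S3}$$
Moreover,
$$|\hat W(\omega)^2-\hat W(\omega')^2|\le2\Lambda|\omega-\omega'|+2W^{\otimes2}(|z_1-z_2|>2\Lambda),$$
and the last term has mean at most $C\delta$. Using a grid of mesh $\delta^{1/4}$, we find that $d=\sup_{|\omega|\le\delta^{-1/10}}|\hat W^2-\hat w^2|$ satisfies $\mathbb Ed\le C\delta^{1/5}$.

By Assumption 2, the frequencies in this range with $\hat w^2>d$ form an interval around zero, if there are any. The real continuous function $\hat W$ cannot vanish there, so it is positive and $|\hat W-\hat w|^2\le d$. In the rest of the range, $|\hat W-\hat w|^2\le6d$.

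At higher frequencies, (S3) gives $\mathbb E|\hat W-\hat w|^2\le4\hat w^2+2\delta$. Plancherel's identity now yields $\mathbb E\|\mathcal SW-\mathcal Sw\|_2^2\le C\delta^{1/10}$. Write the $L_1$ distance as $2\int(\mathcal Sw-\mathcal SW)_+$ and split the integral at $\pm\Lambda$. This gives the first of the bounds
$$\mathbb E\|\mathcal SW-w\|_1\le C\delta^{1/25},\qquad\mathbb E\,W(|x|>t)\le2w(|x|>t)+C\delta^{1/25}. \tag{S4}$$
The second follows because $\mathcal SW(|x|>t)\ge W(|x|>t)/2$.

**Step 2: Replacing coordinates.** Let $\mathcal H$ be the class of Borel functions $h:\mathbb R^K\to\mathbb C$ with $|h|\le1$ such that, for some $\omega$,
$$h(z+t\mathbf 1)=e^{\mathrm i\omega t}h(z)\quad\text{for all }z,t.$$
Let $V\le L\mathbf 1_{[-\Lambda,\Lambda]}$ be a sub-probability density, which may depend on $W$.

*Claim.* For $h\in\mathcal H$, replacing any of the factors $W$ by $w$ changes $\mathbb E\int h\,d(V\otimes W^{\otimes(K-1)})$ by at most $CK\delta^{1/50}$ in total.

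By (S4), it suffices to replace these factors by $\mathcal SW$, one at a time. Let $\mathcal S_l$ act on coordinate $l$. The change at coordinate $k$ is the integral of $h_k=(\mathrm{Id}-\mathcal S_k)\prod_l\mathcal S_lh$, where the product runs over the coordinates already replaced. Note that $h_k/2\in\mathcal H$.

Put $\Phi=\int h_k(z)W(dz_k)$ and pick $l_0\notin\{1,k\}$. Apply Cauchy–Schwarz, and on $\{|z_{l_0}|\le\Lambda\}$ use $V(z_1)\le L\mathbf 1\{|z_1-z_{l_0}|\le2\Lambda\}$. The squared modulus of the change is then at most
$$4\,\mathbb E\,W(|x|>\Lambda)+L\int_{-2\Lambda}^{2\Lambda}\Big[\mathbb E\int|\Phi|^2\big|_{z_1=z_{l_0}+v}\prod_{l\ne1,k}W(dz_l)\Big]dv.$$

Expand $|\Phi|^2$ using two copies of $z_k$. We have removed $z_1$ and doubled $z_k$, so the bracket is the $Q$-mean of a function of exactly $K$ variables. This function is bounded by $4$. It is translation invariant, because the phases of $h_k$ and $\bar h_k$ cancel. The bracket is therefore within $4\delta$ of the corresponding $P$-mean, which is at most $\|w-\mathcal Sw\|_1^2\le C\delta$.

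The display is thus at most $C\delta^{1/25}+CL\Lambda\delta\le C\delta^{1/25}$, which proves the claim.

**Step 3: Tail areas.** Let $t(\cdot)$ be measurable, let $A$ be $\{T\le t(U)\}$ or its complement, and put $b=\delta^{1/200}$. For each value of $U$, let $\psi(U,\cdot)$ be the minimum of $1$ and $b^{-1}$ times the distance to the complement of the section of $A\cap\{|T|\le\Lambda\}$.

The Fourier transform of this piecewise linear function is bounded by $\min\{2\Lambda,C/(b\omega^2)\}$. By Fourier inversion, $\psi$ is a mixture of members of $\mathcal H$ with total weight at most $C\delta^{-1/100}$. Hence the claim applies to $\psi$ with error $CK\delta^{1/100}$.

Take $V=\min(W,L)\mathbf 1\{|x|\le B\wedge\Lambda\}$, and let $\eta=\mathbb E\|W-V\|_1$. By (S4),
$$\eta\le\mathbb E\int_{-B}^B(W-L)_++Ce^{-cB}+C\delta^{1/25}.$$
Since $0\le\psi\le\mathbf 1_A$, the claim gives
$$Q(A)\ge\mathbb E\int\psi\,d(V\otimes W^{\otimes(K-1)})\ge\mathbb E\int\psi\,d(W\otimes w^{\otimes(K-1)})-\eta-CK\delta^{1/100}.$$
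To replace the remaining $W$, apply the claim twice with $w\mathbf 1_{[-\Lambda,\Lambda]}$ as the bounded density, placed in coordinate $2$. We obtain $Q(A)\ge\int\psi\,dP-\eta-CK\delta^{1/100}$.

Shifting all coordinates leaves $U$ unchanged, so $P(|T-t(U)|\le b)\le CKb\|w'\|_1$. Also $P(|T|>\Lambda-1)\le K\delta$. Hence $\int\psi\,dP\ge P(A)-CKb$. Applying this to $A$ and its complement gives $|Q(A)-P(A)|\le\eta+CKb$.

Finally, choose $t(U)$ to nearly maximize the difference of the two conditional distribution functions, once for each sign. Changing the law of $U$ from $Q$ to $P$ costs at most $\delta$. ∎

### A.3 Proofs of Theorems 5 and 7

For Theorem 5 (the deep case), define $H$ by
$$\log H=\min\{0.45,\ c_0(\log n)^\gamma/K\}\,\log n,$$
where $c_0$ is a small constant. For Theorem 7 (the shallow case), put $H=n^{0.45}$.

Write $x\lessapprox y$ for $x\le(K\log n)^Cy$. In the deep case, $H$ eventually exceeds every fixed power of $K\log n$. In the shallow case, it exceeds any prescribed power if $c_*$ is small enough.

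**Lemma S3.** We have $R_{2n}\lessapprox n/H$.

*Proof.* In the deep case, let $j_1=\lceil\log_2(n/H)\rceil$ and $j_2=J\wedge\lceil\log_2(NH)\rceil$. In the shallow case, let $j_1=j_2=J$.

Factor $W=W_{j_1}\rho\rho'$. Here $W_{j_1}$ is the tree stopped at level $j_1$. The factors $\rho$ and $\rho'$ are the products of the doubled Beta fractions at levels $(j_1,j_2]$ and $(j_2,J]$. We will pin $W_{j_1}$ near $w$, leave $\rho$ at its prior, and integrate out $\rho'$.

**Step 1: Moments.** Put $v=\sum_{j_1<j\le j_2}1/a_j$. In the deep case $v\le C\log H/(\log n)^\gamma$, so $Kv\le10^{-6}\log n$ for small $c_0$. In the shallow case $v=0$.

The Beta moments give $\mathbb E\rho(x)=1$ and $\mathbb E\rho(x)^q\le e^{q(q-1)v/4}$ for integers $q\ge1$. The restrictions of $\rho$ to different level-$j_1$ cells are independent.

Let $Z_1,Z_2,\dots$ be iid from $w$, independent of $\rho$. For integers $q\le200$ and $K'\le4K$, we claim that
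$$\mathbb E\prod_{k\le K'}\rho(Z_k)^q\le2e^{q(q-1)K'v/4}. \tag{S5}$$
Let $Y$ count the points that fall in a level-$j_1$ cell occupied by an earlier point. Hölder's inequality within cells bounds the conditional mean given the points by $\exp\{q(q-1)K'v/4+q^2K'vY/4\}$. Each point is counted in $Y$ with conditional probability at most $CK2^{-j_1}$. Hence
$$\mathbb Ee^{q^2K'vY/4}\le(1+CK2^{-j_1}n^{0.04})^{K'}\le2,$$
which proves (S5). In particular, $\Gamma(Z)=\prod_{k\le K}\rho(Z_k)$ satisfies $\|\Gamma\|_{200}\le2n^{0.001}$.

**Step 2: The middle levels barely affect configurations.** Let $A=\mathbb E[\Gamma(Z)\mid U,\rho]$. In the shallow case $A=1$, so consider the deep case. Jensen's inequality gives $\mathbb EA=\mathbb E(\int\rho w)^K\ge1$.

Let $Z'$ be a conditionally independent copy of $Z$ given $U$, so that $\mathbb EA^2=\mathbb E\,\Gamma(Z)\Gamma(Z')$. If the $2K$ coordinates lie in distinct level-$j_1$ cells, the mean of this product over $\rho$ is $1$.

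The probability of a shared cell is $\lessapprox2^{-j_1}$. Within one vector, this follows from $w(I)\le C2^{-j_1}$. Across vectors, we may assume that all coordinates lie in $[-\Lambda,\Lambda]$. Given $Z$, we have $Z'=Z+t\mathbf 1$, where $t$ has density proportional to $\prod_kw(Z_k+t)$. Its logarithm is $CK\Lambda^C$-Lipschitz on $|t|\le2\Lambda+1$, so the density is $\lessapprox1$ on $|t|\le2\Lambda$. It remains to note that the mean length of $I_{j_1}(Z_k)\cap[-\Lambda,\Lambda]$ is at most $C\Lambda2^{-j_1}$.

Since $2^{j_1}\ge n^{0.55}$, Hölder's inequality gives
$$\mathbb E(A-1)^2\le\mathbb EA^2-1\lessapprox\|\Gamma\|_{200}^2\,2^{-0.99j_1}\lessapprox n^{-0.54}. \tag{S6}$$

**Step 3: A joint law with the right configurations.** Condition every split up to level $j_1$ on the event of Lemma S1(b), with $p=p_I$. The resulting law $\Pi'$ of $W_{j_1}$ has divergence $\lessapprox2^{j_1}\lessapprox n/H$ from the prior. Under it, $W_{j_1}\ge(1-1/n)w_{j_1}$.

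Draw $W_{j_1}$ from $\Pi'$ and $\rho$ independently from its prior. Then draw $2n$ independent residual vectors with density
$$w^{\otimes K}(z)\big[\mathbf 1\{A\ge\tfrac12\}\,\Gamma(z)/A+\mathbf 1\{A<\tfrac12\}\big]\le w^{\otimes K}(z)(2\Gamma(z)+1).$$
Their configurations are iid from $f_w$ and independent of $\rho$. By data processing, $R_{2n}$ is at most the divergence of this joint law from its Bayesian counterpart. This equals the divergence of $\Pi'$ from the prior, plus
$$2n\,\mathbb E\Big[\sum_k\log\frac{w}{W_{j_1}}(z_k)-\mathbf 1\{A\ge\tfrac12\}\log A-\mathbf 1\{A<\tfrac12\}\log\Gamma(z)\Big]-\mathbb E\log\Psi, \tag{S7}$$
where $\Psi$ is the prior mean of the product of $\rho'$ over all residuals.

Each term in the bracket has mean $\lessapprox1/H$:

- For the first, apply Hölder's inequality with $\|2\Gamma+1\|_{200}$ and Lemma S1(a). The result is $\lessapprox n^{0.001}2^{-0.995j_1}\lessapprox n^{-0.49}$.
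- The second is at most $(1-A)+(1-A)^2$, so (S6) and $\mathbb EA\ge1$ apply.
- The third has mean at most $K\,\mathbb P(A<\frac12)^{0.9}\|\log\rho(Z_1)\|_{10}\lessapprox n^{-0.48}$.

If $j_2=J$, then $\Psi=1$ and we are done. Otherwise, (S2) bounds $-\log\Psi$ by $C\log N$ times the number of pairs of residuals that share a level-$j_2$ cell. A pair from one unit does so with probability $\lessapprox1/H$, by Hölder's inequality.

Given $\rho$, a single residual has density at most $w(x)\{2\rho(x)(\int\rho w)^{K-1}+1\}$. The factor in braces has bounded second moment, by Cauchy–Schwarz and (S5) with $q=1$. So a pair from different units shares a cell with probability at most $C\sum_Iw(I)^2\le C/(NH)$. Hence $-\mathbb E\log\Psi\lessapprox n/H$. ∎

**Lemma S4.** Let $L=H^{0.45}$ and fix $B$. Uniformly over $n-1\le m\le2n$,
$$\mathbb E\,\mathbb E_\Pi\Big[\int_{-B}^B(W-L)_+\,\Big|\,U_1,\dots,U_m\Big]\to0.$$

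*Proof.* Let $j_3=J\wedge\lceil\log_2(nH^{-1/2})\rceil$ and $M=2^{j_3}=o(n)$. Consider the level-$j_3$ cells meeting $[-B,B]$. Their lengths $|I|$ are of order $1/M$.

Let $S_W$ be the union of those with $W(I)>L|I|/2$, so that $|S_W|\le2/L$. On the others, $W_{j_3}\le L$. The integral is therefore at most $W(S_W)+Y$, where $Y=\sum_{I\not\subset S_W}\int_I|W-W_{j_3}|$. Fix $\eta>0$.

**Fine spikes.** If $j_3=J$, then $Y=0$. Otherwise, under the prior and given $W_{j_3}$, the terms of $Y$ are independent and bounded by $2W(I)\le CL/M$. Their means sum to at most $C(\sum_{j>j_3}1/a_j)^{1/2}=o(1)$. Hoeffding's inequality gives $\Pi(Y>\eta)\le e^{-cM/L}$. Since $M/L\ge nH^{-0.95}\gg R_m$, Lemma S2 shows that the expected posterior probability of $Y>\eta$ vanishes.

**Coarse spikes.** Let $k=4$ if $H=n^{0.45}$. Otherwise let $k=\lceil3\log n/\log H\rceil$; in that case $K\ge c(\log n)^\gamma$ and $k=o(K)$.

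Let $S$ be a union of our cells with $|S|\le2/L$. Call a unit *$S$-aligned* if some translate of its observations has $k$ points in the closure of $S$. This property depends only on the configuration.

The set $S$ consists of at most $CM/L$ intervals. We can slide the translate until one of the $k$ points reaches a left endpoint. A union bound over that point, the endpoint and the other $k-1$ points bounds the probability of alignment under $w$ by $CM(CK/L)^k$. This tends to zero: it is at most $CK^4n^{0.775-0.81}$ in the first case and $CnH^{-0.4k}$ in the second.

If $W(S_W)>\eta$, a unit drawn from $W$ is $S_W$-aligned with probability at least $\mathbb P(\mathrm{Bin}(K,\eta)\ge k)\ge p_0$, where $p_0>0$ depends only on $\eta$.

Let $\mathcal T$ be the event that, for every $S$, fewer than $p_0m/2$ units are $S$-aligned. There are at most $2^M=e^{o(n)}$ sets $S$, so Hoeffding's inequality gives $\mathbb P_w(\mathcal T)\to1$. It also bounds the Bayesian probability of $\mathcal T\cap\{W(S_W)>\eta\}$ by $e^{-cn}$. Lemma S2 completes the proof, since the integral is at most $1$ and $\eta$ is arbitrary. ∎

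*Proof of Theorem 5.* Let $\delta_m$ be the $L_1$ distance between $f_w$ and the posterior mean of $f_W$ given $m$ configurations. The chain rule and Pinsker's inequality give $\sum_{m<2n}\mathbb E\delta_m^2\le2R_{2n}$. With $\delta=H^{-0.49}$, Lemma S3 implies
$$\frac1n\sum_{m=n}^{2n-1}\mathbb P(\delta_{m-1}>\delta)\lessapprox H^{-0.02},$$
so this average tends to zero.

On $\{\delta_{m-1}\le\delta\}$, apply Theorem 4 to the posterior given the other $m-1$ units, using Proposition 3(a). We have $\delta^{-19/20}\ge H^{0.45}$ and $K\delta^{1/200}\to0$. By Lemma S4, the average of $\Delta(m,K,J)$ is at most $Ce^{-cB}+o(1)$. Let $B\to\infty$. ∎

*Proof of Theorem 7.* By the preceding argument, it suffices to show that $\mathbb E\delta_{n-1}\lessapprox H^{-1/2}$.

Discretizing the leaf masses gives an $L_1$-net $\{f_l\}$ for the laws $f_W$, with mesh $1/n$ and log-cardinality at most $C2^J\log n$. Choose sets $A_l$ with $f_l(A_l)-f_w(A_l)=\|f_l-f_w\|_1/2$. Let $\mathcal T_t$ be the event that every $A_l$ has empirical frequency within $t/8$ of $f_w(A_l)$.

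Put $R=R_{2n}+2^J\log n\lessapprox n/H$ and let $t^2\ge CR/n$. Hoeffding's inequality gives $\mathbb P_w(\mathcal T_t^c)\le e^{-cnt^2}$. It also gives $\mathbb P_W(\mathcal T_t)\le e^{-cnt^2}$ whenever $\|f_W-f_w\|_1>t$. By Lemma S2, the expected posterior probability of $\|f_W-f_w\|_1>t$ is at most $CR/(nt^2)$. Integrating over $t$ and using convexity yields $\mathbb E\delta_{n-1}\le C\sqrt{R/n}$. ∎

### A.4 Proof of Theorem 6

Put
$$a=(\log N)^\gamma,\qquad D=N/a,\qquad s=C_1n\log N,$$
with $C_1$ large. The hypothesis says that $s(\log\log N)^3=o(D)$.

By equivariance we may take all $\theta_i=0$ until the last step. We index observations by $r=(i,k)$, and $i$ denotes the unit containing $r$.

The proof bounds one quantity from both sides. Step 3 shows that the posterior can overfit the data by only a small multiple of $D$. Steps 4 and 5 show that it overfits by order $D$ unless it is concentrated.

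**Step 1: From fixed locations to posterior draws.** With probability tending to one, all observations satisfy $|Z_r|\le\Lambda$ and $w(Z_r)\ge N^{-2}$. Then $g(Z_r-\mu_i)\ge cN^{-2}$ for $|\mu_i|\le1/N$. By (S2), for $t>2\Lambda$,
$$\pi(|\mu_i|>t\mid\mu_l,\ l\ne i)\le N^{CK}\int_t^\infty(C/x^2)^K\,dx.$$
We may therefore restrict $\pi$ to $[-N^C,N^C]^n$.

Partition this set into cubes of side $\zeta=N^{-C'}$, with $C'$ large. There are at most $\zeta^{-2n}$ cubes. Call $r$ unstable for a cube if the leaf containing $Z_r-\mu_i$ varies over it. These events are independent, each with probability at most $C2^J\zeta\le\sqrt\zeta/N$. So the probability that some cube has $6n$ unstable observations is at most $\zeta^n$.

By (S2), each unstable observation changes the tree part of $\log p_\Pi(Z-\mu)$ by at most $C\log N$. If all $|Z_r|\le N$, the terms $\log g$ vary by at most $1$ in total. Thus, with probability at least $1-N^{-10}$, the function $\log p_\Pi(Z-\mu)$ oscillates by at most $Cn\log N$ on every cube. The same holds with any one observation omitted.

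On this event, each of these posteriors, restricted to any union $\Theta$ of cubes, has density at most $e^s$ with respect to the uniform law on $\Theta$. Fubini's theorem gives the following principle.

$(*)$ If an event has probability at most $e^{-4s}$ for each fixed $\mu,\mu'\in\Theta$, then it has probability at most $2N^{-10}$ when $\mu,\mu'$ are independent draws from one of these restricted posteriors.

**Step 2: Most locations are near the truth.**

**Lemma S5.** We have $\mathrm{KL}(w^{\otimes N}\|p_\Pi)\le CD$.

*Proof.* The divergence is $N\,\mathrm{KL}(w\|w_J)$ plus one term for each split. The first part is at most $(\log N)^C$ by Lemma S1(a). The term for a cell $I$ of level $j-1$ is the expected divergence of $N_I$ Bernoulli$(p_I)$ trials from their Beta mixture.

By Lemma S1(b), this term is at most $(\log N)^C\,\mathbb P(N_I\ge1)$. By Lemma S1(a), cells with $|2p_I-1|>1/2$ or $I\not\subset[-\Lambda,\Lambda]$ thus contribute at most $(\log N)^C$ in total.

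For the other cells, let $\hat p=(a_j+\mathrm{Bin}(k,p_I))/(2a_j+k)$ be the prediction after $k$ trials. The second moments of $1/\hat p$ and $1/(1-\hat p)$ are bounded. By Cauchy–Schwarz, the next trial contributes at most
$$\mathbb E\frac{(\hat p-p_I)^2}{\hat p(1-\hat p)}\le C\,\frac{k+a_j^2(2p_I-1)^2}{(a_j+k)^2}.$$
Summing over $k<N_I$, with $\lambda=Nw(I)\le CN2^{-j}$, gives at most
$$C\min\{\lambda^2/a_j^2,\ \log(1+\lambda/a_j)\}+Ca_j(2p_I-1)^2.$$
The last terms sum to at most $(\log N)^C$. Among the first terms, levels with $2^j\le\sqrt N$ contribute $O(\sqrt N\log N)$. At the remaining levels $a_j\asymp a$, and the level sums decay geometrically on both sides of $2^j\asymp D$, where they are $O(D)$. ∎

Fix $\epsilon>0$. We claim that there are constants $A_1,B_1$ and a nonrandom union of cubes $\Theta$ such that $\mathbb E\pi(\Theta^c)\le2\epsilon$ and every $\mu\in\Theta$ satisfies
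$$K\sum_i\min(\mu_i^2,1)\le A_1D,\qquad K\,\#\{i:|\mu_i|>B_1\}\le\epsilon D. \tag{S8}$$

The positive part of $\log\{p_\Pi(Z)/\prod_rw(Z_r)\}$ has mean at most $1$. Lemma S5, Markov's inequality and Step 1 therefore give, with probability at least $1-\epsilon$,
$$\int\frac{p_\Pi(Z-\mu)}{\prod_rw(Z_r)}\,d\mu\ge e^{-CD/\epsilon}. \tag{S9}$$

For a set $\mathcal A$ of pairs $(\mu,W)$ with $\mu$ in a single cube, successive conditioning gives
$$\mathbb E\Big[\int_{\mathcal A}\prod_r\frac{W(Z_r-\mu_i)}{w(Z_r)}\,d\mu\,\Pi(dW)\Big]^{1/2}\le\prod_i\varrho_i^K. \tag{S10}$$
Here the square root is inside the expectation, and $\varrho_i$ is the supremum of $\int\sqrt{wp}$ over mixtures $p$ of the densities $W(\cdot-\mu_i)$ with $(\mu,W)\in\mathcal A$.

Consider a cube containing a point $\mu^\circ$ that violates (S8). The mean of $\tanh(x-\mu_i^\circ)$ has absolute value at most $\zeta$ under every such $p$, and at least $c\min(|\mu_i^\circ|,1)$ under $w$. Hence
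$$\varrho_i\le1-c\min(|\mu_i^\circ|^2,1)+C\zeta^2.$$
If the first condition of (S8) fails, (S10) is at most $Ce^{-cA_1D}$.

If the second fails, we use a small constant $q$, with $B_1$ chosen so that $w(|x|>B_1/2-2)\le q/2$. We split into two sets of $W$.

- If $W(|x|>B_1/2)>q$, then $p(|x|>B_1/2-2)>q$ for every unit with $|\mu_i^\circ|\le1$. So all units have $\varrho_i\le1-cq^2$, and (S10) is at most $e^{-cq^2N}$.
- Otherwise, $p(|x|\le B_1/2-2)\le q$ for every unit with $|\mu_i^\circ|>B_1$. These units have $\varrho_i\le2\sqrt q$, and (S10) is at most $(2\sqrt q)^{\epsilon D}$.

There are $e^{o(D)}$ cubes. Taking $A_1$ large and $q$ small, the claim follows from subadditivity of the square root, Markov's inequality and (S9).

**Step 3: An upper bound on overfitting.** Fix $B\ge3$ with $w(|x|>B)\le\epsilon$. Let $\ell_r^\mu$ be (S1) computed from the residuals $Z-\mu$ with observation $r$ omitted. Let $\phi(t)=\max\{-1,\min(t,1)\}$, and define
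$$\xi_r(\mu,x)=\ell_r^\mu(x-\mu_i)-\log w(x),$$
$$X(\mu)=\sum_r\Big[\phi(\xi_r(\mu,Z_r))\mathbf 1\{|Z_r|\le B\}-\int_{-B}^B\phi(\xi_r(\mu,x))w(x)\,dx\Big].$$

**Lemma S6.** There is a constant $\eta\in(0,1/4]$ such that, for each fixed $\mu\in\Theta$, the following hold with probability at least $1-e^{-4s}$. The $o(\cdot)$ terms are uniform.

(i) $X(\mu)\le4\epsilon D$.

(ii) Only $o(N)$ indices $r$ have both $|Z_r|\le B$ and $|\xi_r(\mu,Z_r)|>1/2$.

(iii) For every $r$ with $|\mu_i|\le\eta$, the set $\{|x|\le B:|\xi_r(\mu,x)|>1/2\}$ has length $o(1)$.

*Proof.* Constants here may depend on $\epsilon$. We consider only cells meeting $[-B-B_1,B+B_1]$.

*The mean field.* Let $N_I$ count all residuals in $I$. Its mean is $\lambda_I=N\bar w(I)$, where
$$\bar w(y)=\frac1{2n}\sum_i\{w(y+\mu_i)+w(y-\mu_i)\}.$$
This density is Lipschitz and, by (S8), uniformly within $Ca^{-1/2}$ of $w$. Hence $\lambda_{I_j}\asymp N2^{-j}$ and $2\lambda_{I_j}/\lambda_{I_{j-1}}=1+O(2^{-j})$.

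Let $\ell^\circ$ be (S1) with counts replaced by these means. The logarithm of its $j$-th fraction differs from $\log(2\lambda_{I_j}/\lambda_{I_{j-1}})$ by $O(a/N)$. Telescoping gives $\ell^\circ=\log\bar w+O(a\log N/N)$. Thus $h_i(x)=\ell^\circ(x-\mu_i)-\log w(x)$ satisfies
$$|h_i(x)|\le C(|\mu_i|+a^{-1/2})\qquad(|x|\le B,\ |\mu_i|\le B_1).$$
Choose $\eta$ so that $|h_i|\le1/4$ when $|\mu_i|\le\eta$.

Define $X_0$ as $X$, with $h_i$ in place of $\xi_r$ and only the units with $|\mu_i|\le B_1$. Hoeffding's inequality and (S8) give $X_0\le C\sqrt{Ds}$ with probability at least $1-e^{-6s}$.

*Only $O(\log\log N)$ levels fluctuate.* Put $G=(\log N)^{2\gamma+2}$, $j_-=\lfloor\log_2(N/G)\rfloor$ and $j_+=J\wedge\lceil\log_2(NG)\rceil$. Let
$$\kappa=\min\Big\{\frac18,\frac{\epsilon\eta^2}{2A_1}\Big\},\qquad\tau=\frac{\kappa}{j_+-j_-+1}\asymp\frac1{\log\log N}.$$
For a cell of level $j\in[j_-,j_+]$, let $v_I(k)$ be $u_j(k)-u_j(\lambda_I)$ clipped to $[-\tau,\tau]$. Since $0\le u_j'(k)\le1/(a_j+k)$ and $a_j\asymp a$,
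$$|v_I(k)|\le C\min\Big\{1,\frac{|k-\lambda_I|}{a+\lambda_I}\Big\},\qquad|v_I(k)-v_I(k-1)|\le\frac C{a+k}. \tag{S11}$$

Call such a cell *regular* if $|N_I-\lambda_I|<c\tau(a+\lambda_I)$, with $c$ so small that no clipping occurs at the leave-one-out counts. Call $(r,x)$ regular if both of the following hold:

- the cells of levels $j_-,\dots,j_+$ containing $x-\mu_i$ are regular;
- if $j_+<J$, the last of these cells contains no residual other than possibly the $r$-th.

For regular $(r,x)$ with $|x|\le B$ and $|\mu_i|\le B_1$, we have
$$\xi_r(\mu,x)=h_i(x)+\sum_{j=j_-}^{j_+}v_{I_j}(N_{I_j}^{-r})+o(1/a), \tag{S12}$$
where $N_I^{-r}$ omits observation $r$. Indeed, level $0$ contributes $O(1/N)$. Each level $1\le j<j_-$ contributes $O(a/G)$, since $u_j'(k)\le Ca/k^2$ and both the count and its mean exceed $cG$. Beyond $j_+$ the counts are zero and the means sum to $O(1/G)$. The sum in (S12) has absolute value at most $\kappa$.

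The number of irregular pairs $(r,Z_r)$, plus the sum over $r$ of the $w$-mass of irregular $x$, is at most
$$Y=\sum_{I\text{ irregular}}(N_I+\lambda_I)+\mathbf 1\{j_+<J\}\sum_{I\text{ of level }j_+}\big(N_I\mathbf 1\{N_I\ge2\}+\lambda_I\mathbf 1\{N_I\ge1\}\big).$$

Let $N_I^+$ count the residuals in $I$ with $|\mu_i|\le\eta$ and $|Z_r|\le B$, and let $\lambda_I^+$ be its mean. Put
$$x_I=N_I^+v_I(N_I-1)-\lambda_I^+v_I(N_I).$$
We split $X$ according to the size of $\mu_i$.

- If $|\mu_i|\le\eta$, then $\phi$ acts as the identity on (S12). Replacing leave-one-out counts by full counts in the integrals costs $O(N2^{-j_-})=o(D)$ in total.
- If $\eta<|\mu_i|\le B_1$, replace $\phi(\xi_r)$ by $\phi(h_i)$. There are at most $A_1D/\eta^2$ such observations, so the cost at regular points is at most $\epsilon D+o(D)$.
- Units with $|\mu_i|>B_1$ contribute at most $2\epsilon D$.

Therefore
$$X(\mu)\le X_0+\sum_Ix_I+CY+3\epsilon D+o(D). \tag{S13}$$

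*Concentration.* To bound the second and third terms, give each unit an independent Poisson$(K)$ number of observations. All these numbers equal $K$ with probability at least $(c/\sqrt K)^n\ge e^{-s}$. So it suffices to obtain failure probability $e^{-6s}$ in the Poisson model. There the cells of one level are independent, and $\mathbb Ex_I=0$.

We have $\mathbb E|x_I|^q\le q!\,C^q\lambda_I/a$ for all integers $q\ge2$. If $\lambda_I<1$, this follows from $|x_I|\le C(N_I+\lambda_I)\min\{1,(N_I+1)/a\}$. If $\lambda_I\ge1$, let $t\ge1$ be minimal such that $|N_I-\lambda_I|$ and $|N_I^+-\lambda_I^+|$ are at most $\sqrt{\lambda_It}+t$. This variable has an exponential tail. Writing
$$x_I=(N_I^+-\lambda_I^+)v_I(N_I)-N_I^+\{v_I(N_I)-v_I(N_I-1)\},$$
we see from (S11) that $|x_I|\le Ct$ and $|x_I|\le Ct^2\min(1,\lambda_I/a)$. These imply the moment bound.

The means $\lambda_I$ sum to at most $N$ at each level. Bernstein's inequality, applied level by level, gives with the required probability
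$$\sum_Ix_I\le C(\log\log N)(\sqrt{Ds}+s)=o(D).$$

For $y\ge c\tau(a+\lambda_I)$, the Poisson tail bound gives $\mathbb P(|N_I-\lambda_I|\ge y)\le2e^{-c\tau y}$. In an irregular cell, $N_I+\lambda_I\le C|N_I-\lambda_I|/\tau$. Hence, for small $c'$,
$$\mathbb E\exp\big[c'\tau^2(N_I+\lambda_I)\mathbf 1\{I\text{ irregular}\}\big]\le1+Ce^{-c\tau^2a}.$$
Since $\gamma>1$, we have $\tau^2a\gg\log N$, and the product of these bounds over a level is at most $2$. Each term in the second sum of $Y$ has exponential moment at most $1+C\lambda_I^2$, and $\sum\lambda_I^2\le CN/G$ at that level. Chernoff's bound gives, with the required probability,
$$Y\le Cs(\log\log N)^3+CN/G=o(D).$$

Now (S13) proves (i). Parts (ii) and (iii) follow from (S8), (S12), $Y=o(N)$ and the lower bound on $\bar w$. ∎

**Step 4: Distinct locations give distinct predictions.**

**Lemma S7.** There is $c_1>0$, not depending on $\epsilon$, with the following property. Fix $r$ and $\mu,\mu'\in\Theta$ with $|\mu_i|,|\mu_i'|\le1/4$ and $|\mu_i-\mu_i'|>1/D$. With probability at least $1-e^{-4s}$, the set
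$$\{|x|\le3:\ |\xi_r(\mu,x)-\xi_r(\mu',x)|\ge c_1a^{-1/2}\}$$
has length at least $c_1$.

*Proof.* Assume that $t=2(\mu_i'-\mu_i)>0$, and write $\ell=\ell_r^\mu$. The points $\mu_i-y$ and $\mu_i+y+t$ are mirror images about $\mu_i'$, so they have equal predictive log-densities under $\mu'$. Under $\mu$, the values are $\ell(y)$ and $\ell(y+t)$. It thus suffices to show that $|\ell(y)-\ell(y+t)|\ge2c_1a^{-1/2}$ on a subset of $[0,1]$ of length at least $2c_1$.

Let $j_*=\lfloor\log_2D\rfloor$. There are of order $D$ cells $I\subset[-1,1]$ of level $j_*-1$, each with length of order $1/D$. Fix an offset $u\in(0,c/D)$, and let $y_I\in I$ be the largest endpoint of $I$ minus $u$.

The point $y_I+t$ lies in a cell farther from the origin. Joining $I$ to that cell defines a forest. By two-coloring it, we can select at least half of our cells so that, for selected $I$, the point $y_I+t$ is in no selected cell.

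For selected $I$, let $I'$ be its child containing $y_I$. Let $E_I$ be the union of the sibling of $I'$ and the child of $I'$ that does not contain $y_I$. Condition on which residuals lie in each $E_I$, and on the positions of all other residuals. Then every $\ell(y_I+t)$ is fixed, while
$$\ell(y_I)=\text{constant}+u_{j_*}(N_{I'}).$$
The counts $N_{I'}$ are conditionally independent, and each is a constant plus a sum of independent Bernoulli variables.

By (S8), at least half of the units have $|\mu_l|\le1$. Their residuals have Bernoulli probabilities bounded away from $0$ and $1$, and each $E_I$ expects at least $2ca$ of them. Apply Chernoff's bound to the total count in each subfamily comprising at least a quarter of the selected cells. There are $e^{O(D)}$ subfamilies. So, with probability at least $1-e^{-cN}$, three quarters of the sets $E_I$ contain at least $ca$ such residuals. Also, three quarters of the selected cells have $N_I\le Ca$, because the total count is at most $N$.

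Consider a cell with both properties. The conditional variance of $N_{I'}$ is at least $ca$, and $u_{j_*}'\ge c/a$ on $[0,Ca]$. The event $|\ell(y_I)-\ell(y_I+t)|<2c_1a^{-1/2}$ thus confines $N_{I'}$ to an interval of length $Cc_1\sqrt a$. For small $c_1$, the Berry–Esseen theorem bounds its conditional probability by $1/2$.

By Hoeffding's inequality, with probability at least $1-e^{-cD}$ there are at least $cD$ cells where this event does not occur. By Fubini's theorem and Markov's inequality, this holds for at least half of the offsets with probability at least $1-2e^{-cD}\ge1-e^{-4s}$. Integrate over the offsets, and decrease $c_1$ if necessary. ∎

**Step 5: The leave-one-out identity.** Let $\tilde\pi$ be $\pi$ conditioned on $\Theta$, and let $\tilde\pi_r$ be its analog with observation $r$ omitted. Fix $r$ and $x$, write $\xi=\xi_r(\cdot,x)$, and define
$$e^{\bar\xi}=\int e^\xi\,d\tilde\pi_r,\qquad d\tilde\pi_{r,x}=e^{\xi-\bar\xi}\,d\tilde\pi_r.$$
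Bayes' rule says that $\tilde\pi=\tilde\pi_{r,Z_r}$. The difference $\mathcal D_r(x)=\int\phi(\xi)\,d(\tilde\pi_{r,x}-\tilde\pi_r)$ can be written as
$$\mathcal D_r(x)=\int\{\phi(\xi)-\phi(\bar\xi)\}(e^{\xi-\bar\xi}-1)\,d\tilde\pi_r=\int\{\phi(\xi)-\phi(\bar\xi)\}(1-e^{\bar\xi-\xi})\,d\tilde\pi_{r,x}. \tag{S14}$$
Both integrands are nonnegative. Where $|\xi|\le1/2$, both are at least $c\min(|\xi-\bar\xi|,1)^2$.

The observation $Z_r$ is independent of $\tilde\pi_r$ and of the function $\xi_r$. Together with Lemma S6(i), $(*)$ and $|X|\le2N$, this gives
$$\frac1N\sum_r\mathbb E\int_{-B}^B\mathcal D_r(x)w(x)\,dx=\frac1N\,\mathbb E\int X\,d\tilde\pi\le\frac{5\epsilon}a. \tag{S15}$$

We draw two conclusions. First, the second form of (S14) yields
$$\mathrm{TV}(\tilde\pi_{r,x},\tilde\pi_r)=\int(1-e^{\bar\xi-\xi})_+\,d\tilde\pi_{r,x}\le C\sqrt{\mathcal D_r(x)}+\tilde\pi_{r,x}(|\xi|>\tfrac12).$$
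Set $x=Z_r$ and use (S15), Lemma S6(ii) and $(*)$. Since $w(|x|>B)\le\epsilon$,
$$\frac1N\sum_r\mathbb E\,\mathrm{TV}(\tilde\pi,\tilde\pi_r)\le\epsilon+o(1). \tag{S16}$$

Second, if two values of $\xi$ differ by at least $c_1a^{-1/2}$, one of them is at least half that distance from $\bar\xi$. The first form of (S14) therefore gives
$$\mathcal D_r(x)\ge\frac ca\,\tilde\pi_r^{\otimes2}\big\{|\xi(\mu)|,|\xi(\mu')|\le\tfrac12,\ |\xi(\mu)-\xi(\mu')|\ge c_1a^{-1/2}\big\}.$$
Integrate against $w$ over $[-3,3]$, and apply Lemma S6(iii), Lemma S7, $(*)$ and (S15). We obtain
$$\frac1N\sum_r\mathbb E\,\tilde\pi_r^{\otimes2}\big\{|\mu_i|,|\mu_i'|\le\eta,\ |\mu_i-\mu_i'|>1/D\big\}\le C\epsilon+o(1),$$
where $C$ does not depend on $\epsilon$.

By (S16), we may replace $\tilde\pi_r$ by $\tilde\pi$. We may then drop the restriction $|\mu_i|,|\mu_i'|\le\eta$, since by (S8) it fails for a fraction $o(1)$ of the units. By Step 2, we may replace $\tilde\pi$ by $\pi$. Each change costs at most $C\epsilon+o(1)$. The units are exchangeable and $\epsilon$ is arbitrary, so for every $i$,
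$$\mathbb E\,\pi\{|\mu_i-\hat\mu_i|>1/D\}\le2\,\mathbb E\,\pi^{\otimes2}\{|\mu_i-\mu_i'|>1/D\}\to0.$$
This is the first assertion of the theorem.

**Step 6: P-values and intervals.** Return to arbitrary locations, and let $S$ be either $\hat\mu_i$ or $2T_i-\hat\mu_i$. Shifting the observations of unit $i$ by $b$ shifts $S$ by $b$. Assumption 1 implies finite Fisher information, so for every $x$,
$$\mathbb P(|S-x|\le1/D)\le\mathrm{TV}\big(w^{\otimes K},\,w(\cdot-3/D)^{\otimes K}\big)\le\frac{C\sqrt K}D\le\frac{Ca}{\sqrt N}\to0.$$

With probability tending to one, the interval $[\hat\mu_i-1/D,\hat\mu_i+1/D]$ thus carries $\pi$-mass $1-o(1)$ and contains none of $0$, $2T_i$ and $\theta_i$. The sign of $\mu_i(\mu_i-2T_i)$ is constant on it, so Proposition 3(b) gives $\mathbb E[P_i^{\rm PB}(1-P_i^{\rm PB})]\to0$. With probability tending to one it also contains the equal-tailed interval at any fixed level, which therefore misses $\theta_i$. ∎
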